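# The Tracking Benefits of Quantile Temporal-Difference Learning with Low-Dimensional Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that quantile temporal-difference learning (QTD) can estimate expected returns polynomially better than classical TD learning, even with bounded rewards. We measure cumulative squared error over $n$ steps in a tabular environment whose states are all visited regularly, and whose dynamics change by at most $\Delta\in[1,n]$ in total. Suppose the possible returns form a set of covering dimension $d\in[0,1]$. Then unmodified QTD, with a tuned constant learning rate and sufficiently many quantiles, has error $\widetilde O(n^{(1+d)/(3+d)}\Delta^{2/(3+d)})$. For $d=0$, which includes sparse-reward goal tasks, this is minimax optimal in $n$ and $\Delta$ up to logarithms. On the same class, TD has worst-case error $\Omega(\sqrt{n\Delta})$ under every deterministic learning-rate schedule. For small learning rates and many quantiles, the exponent for QTD is exact for every $d$. Finally, a one-step variant of QTD attains the minimax rate whenever rewards take finitely many values.

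## 1 Introduction

Distributional reinforcement learning predicts the law of the random return (Bellemare et al., 2017), although agents often use only the mean of that prediction. Why this should help is a central question about the approach. In tabular settings, categorical algorithms often produce exactly the same means as classical temporal-difference learning (TD; Lyle et al., 2019).

Rowland et al. (2023) found that quantile temporal-difference learning (QTD; Dabney et al., 2018) is different. With tuned constant learning rates, it often gave better value estimates than TD in their experiments. They bounded its fixed-point bias, and pointed to its bounded updates and its resilience to heavy tails. Their theory does not establish an advantage over TD, and heavy tails cannot account for an advantage when rewards are bounded.

In this paper we prove such an advantage and identify a mechanism for it. Constant learning rates are used because the quantity being learnt moves, for instance as a policy improves. A constant learning rate gives TD a single memory length. We show that it gives QTD a whole range of memory lengths when the return distribution has gaps in its support. QTD then reacts quickly to large changes, and averages over long periods when little is changing.

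Our results concern tabular problems with rewards in $[0,1]$ in which every state is visited regularly. The criterion is cumulative squared value error over $n$ steps, with total change in the environment at most $\Delta$. Ignoring logarithms and problem constants, we show the following.

- With learning rate $\alpha\le 1-\gamma$ and at least $1/\alpha$ quantiles, QTD has error at most $\Delta/\alpha+n\alpha^{2/(1+d)}$, where $d$ is the dimension of the set of returns (Theorem 3.2).
- For $d=0$, tuning $\alpha$ gives $n^{1/3}\Delta^{2/3}$. No algorithm improves on this in the worst case, and predictors that are linear in the rewards incur $\sqrt{n\Delta}$ (Proposition 3.3).
- When $d<1$, a polynomial gap between constant-learning-rate QTD and TD appears in every fixed environment with noisy TD errors and inexact initial values. Clipping the TD error does not close it (Proposition 4.3).
- For small $\alpha$, the term $\alpha^{2/(1+d)}$ is sharp under a regularity condition on the returns (Theorem 4.4). The exponent of QTD therefore does depend on a fractal dimension.
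- The one-step variant PQTD attains $n^{1/3}\Delta^{2/3}$ when rewards take finitely many values, whatever the dimension of the returns (Theorem 5.1).

The upper bounds require no densities, uniqueness of quantiles, restarts or iterate averaging. They apply along a single trajectory, with changes that may depend on the learner's own past predictions.

## 2 Background

Fix a set $\mathcal X$ of $S$ states, a terminal state $\bot$, and a discount factor $\gamma\in[0,1)$. Write $H=1/(1-\gamma)$. An *environment* $P$ is a Markov reward process: for each $x\in\mathcal X$, it specifies a law $P(x)$ for a reward and next state $(R,X')\in[0,1]\times(\mathcal X\cup\{\bot\})$.

Let $G^P(x)\in[0,H]$ be the discounted return from $x$, and let $V^P(x)$ be its mean. Returns and predictions at $\bot$ are zero. The distributional Bellman equation says that $G^P(x)$ has the law of $R+\gamma G^P(X')$, where the returns on the right are independent of $(R,X')\sim P(x)$.

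At time $t=1,2,\dots$, the learner observes a transition $(X_t,R_t,X_t')$ from an unknown environment $P_t$. Formally, there is a filtration $(\mathcal F_t)$ such that $X_t$, $P_t$ and all earlier transitions are $\mathcal F_t$-measurable, and $(R_t,X_t')\sim P_t(X_t)$ given $\mathcal F_t$. **Throughout, we assume** that for some integer $B$,

$$
\mathbb P\big(x\in\{X_{t+1},\dots,X_{t+B}\}\mid\mathcal F_t\big)\ge \tfrac12\qquad\text{for all } t\ge1,\ x\in\mathcal X. \tag{1}
$$

This covers sweeps, independent sampling of states, and continuing or episodic trajectories with uniformly bounded expected hitting times.

### 2.1 Temporal-difference learning

TD (Sutton, 1988) with learning rate $\alpha$ changes the prediction at the current state according to

$$
V_{t+1}(X_t)=V_t(X_t)+\alpha\,\psi\big(R_t+\gamma V_t(X_t')-V_t(X_t)\big), \tag{2}
$$

with $\psi(z)=z$. Other Lipschitz functions $\psi$ give variants such as clipped TD.

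### 2.2 Quantile temporal-difference learning

QTD($m$) stores $m$ numbers per state, associated with the levels $\tau_i=(2i-1)/(2m)$. Its update is

$$
\theta_{t+1}(X_t,i)=\theta_t(X_t,i)+\alpha\Big(\tau_i-\frac1m\sum_{j=1}^m\mathbb 1\big[R_t+\gamma\theta_t(X_t',j)<\theta_t(X_t,i)\big]\Big), \tag{3}
$$

and its value prediction is $V_t(x)=\frac1m\sum_i\theta_t(x,i)$. The initial values $\theta_1(x,i)\in[0,H]$ are deterministic and otherwise arbitrary.

## 3 Quantile temporal-difference learning for tracking values

We evaluate predictions by the area under the learning curve,

$$
\mathrm{Err}_n=\sum_{t=1}^n\mathbb E\,\|V_t-V^{P_t}\|_\infty^2 .
$$

Call two environments *$(\varepsilon,b)$-close* if, at each state, their transitions can be coupled so that with probability at least $1-\varepsilon$ the next states agree and the rewards differ by at most $b$. Let $\rho(P,P')$ be the infimum of those $\varepsilon$ for which $P$ and $P'$ are $(\varepsilon,\varepsilon)$-close.

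This Prokhorov distance satisfies the triangle inequality, and is at most the largest total variation distance between $P(x)$ and $P'(x)$. In particular, changing a policy by $\varepsilon$ in total variation at each state changes the environment by at most $\varepsilon$. For $\Delta\in[1,n]$, we say that the sequence of environments has *variation at most $\Delta$* if

$$
\mathbb E\sum_{t=1}^{n-1}\rho(P_t,P_{t+1})\le\Delta .
$$

Changes may be abrupt or gradual. A fixed environment is covered by $\Delta=1$.

**Definition 3.1.** Let $d\in[0,1]$ and $\kappa\ge1$. An environment $P$ has *$(d,\kappa)$-dimensional returns at resolution $\alpha$* if, for all $x\in\mathcal X$ and $\ell\in[\alpha,H]$, the support of $G^P(x)$ can be covered by at most $\kappa(H/\ell)^d$ closed intervals of length $\ell$.

Here are four examples.

- Every environment satisfies the definition with $d=1$ and $\kappa=2$.
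- Episodes of bounded length with finitely many reward values have $d=0$, with $\kappa$ the number of possible returns.
- If the only non-zero reward is a unit reward on terminating at a goal, the returns lie in $\{0\}\cup\{\gamma^k:k\ge0\}$. Then $d=0$ and $\kappa=2+H\log(1/\alpha)$, for any dynamics and policy.
- If rewards lie in a set of $q$ values that includes zero, and $0<\gamma\le1/q$, then $d=\log q/\log(1/\gamma)$ and $\kappa=q$. Indeed, the first $k$ rewards locate the return in an interval of length $H\gamma^k$.

From now on, $L=\lceil C_0\log(2SBH/\alpha)\rceil$ for a sufficiently large absolute constant $C_0$. The positive constants $c$ and $C$ are absolute unless stated otherwise. The notation $\widetilde O,\widetilde\Theta$ hides logarithms and factors depending on fixed problem parameters.

**Theorem 3.2.** *Let $0<\alpha\le1-\gamma$ and $m\ge1/\alpha$. Suppose that the variation is at most $\Delta$ and that every $P_t$ has $(d,\kappa)$-dimensional returns at resolution $\alpha$. Then QTD($m$) satisfies*

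$$
\mathrm{Err}_n\le CL^6\Big(\frac{H^5B\,\Delta}{\alpha}+nH^2(\kappa H\alpha)^{2/(1+d)}\Big).
$$

*In particular, the choice $\alpha=(1-\gamma)(\Delta/n)^{(1+d)/(3+d)}$ gives*

$$
\mathrm{Err}_n\le CL^6\,(H^6B+H^2\kappa^2)\;n^{\frac{1+d}{3+d}}\,\Delta^{\frac{2}{3+d}} .
$$

The rate ranges from $n^{1/3}\Delta^{2/3}$ at $d=0$ to $\sqrt{n\Delta}$ at $d=1$. These two endpoints are the limits of general and of linear prediction. The next result adapts classical lower bounds (Donoho and Johnstone, 1998; Baby and Wang, 2019) to our setting.

**Proposition 3.3.** *Consider one state that terminates immediately with a Bernoulli$(p_t)$ reward, so that $B=1$, $d=0$ and $\kappa=2$. Take the worst case over deterministic sequences $(p_t)$ with variation at most $\Delta$.*

1. *Every algorithm has $\mathrm{Err}_n\ge c\,n^{1/3}\Delta^{2/3}$.*
2. *Every predictor $V_t=a_t+\sum_{s<t}a_{t,s}R_s$ with deterministic coefficients has $\mathrm{Err}_n\ge c\sqrt{n\Delta}$.*

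Part 2 covers TD and TD($\lambda$) with any deterministic learning-rate schedule, even one chosen using $n$ and $\Delta$. It also covers iterate averaging, model-based estimates on prespecified windows, and categorical TD whenever its mean agrees with that of TD.

> *With zero-dimensional returns, tuned QTD tracks values at the minimax rate in $n$ and $\Delta$, up to logarithms. Its worst-case error improves on that of every linear predictor by a factor of nearly $(n/\Delta)^{1/6}$.*

All proofs are in the appendices.

## 4 Theoretical analysis

We first describe the estimate behind Theorem 3.2. We then show that the noise level it predicts is sharp.

### 4.1 Many memory lengths from one learning rate

**Remark 4.1.** Here is the intuition, in the setting of Proposition 3.3. While $\theta_t(x,i)\in(0,1]$, its increment is $\alpha(R_t-(1-\tau_i))$. Outside this interval it is pushed back. It therefore acts as a cumulative-sum test (Page, 1954) of whether $p_t$ exceeds $1-\tau_i$.

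If $p_t$ stays a distance $u$ from this threshold, the estimate sits within about $\alpha/u$ of an endpoint. Averaging over $i$ suggests a value error of order $\alpha\log(1/\alpha)$, compared with $\sqrt\alpha$ for TD. After a change of size $\varepsilon$, typical affected estimates cross the interval in about $1/(\alpha\varepsilon)$ steps. The resulting squared error totals about $\varepsilon/\alpha$, which is linear in the size of the change.

The next result makes this precise in the presence of bootstrapping. Set

$$
K=\lceil HL\rceil,\qquad M=3BL,\qquad N_*=\lceil\alpha^{-2}\rceil,\qquad W=KMN_* .
$$

**Proposition 4.2.** *Let $0<\alpha\le1-\gamma$ and $m\ge1/\alpha$. For each $t$ there is an event $\mathcal G_t$, of probability at least $1-W^{-3}$, on which QTD($m$) has the following property.*

*Let $N\le N_*$ be any positive integer with $w=KMN<t$. Let $P$ be any environment with $(d,\kappa)$-dimensional returns at resolution $\alpha$ that is $(\varepsilon,b)$-close to each of $P_{t-w},\dots,P_{t-1}$, where $b\le1$. Then*

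$$
\|V_t-V^P\|_\infty\le
\underbrace{Hb+CH^2L\varepsilon}_{\text{change in the window}}
+\underbrace{\frac{CH^2L}{\alpha N}}_{\text{forgetting}}
+\underbrace{CHL^3(\kappa H\alpha)^{1/(1+d)}}_{\text{noise}} .
$$

The event does not depend on $N$ or $P$, and the algorithm knows neither. At each time, QTD therefore obeys the bound for the best available window.

### 4.2 Lower bounds in a fixed environment

The next two results concern individual environments, with $P_t=P$ for all $t$.

**Proposition 4.3.** *Let $\psi$ be Lipschitz and let $V_1\neq V^P$ be deterministic. Suppose that, at some state $x$, the variable $\psi(R+\gamma V^P(X')-V^P(x))$ is not almost surely zero under $P(x)$. Then for all $\alpha\in(0,1]$ and $n\ge1$, the update (2) satisfies*

$$
\mathrm{Err}_n\ge c\big(\min\{n,1/\alpha\}+n\alpha\big)\ge c\sqrt n ,
$$

*where $c$ depends only on $P,\gamma,B,\psi$ and $V_1$.*

Thus tuned QTD polynomially outperforms constant-learning-rate TD in every such environment with $d<1$. Since $\psi$ may be bounded, bounded updates alone do not produce the improvement.

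For QTD, the relevant noise variable is a rank statistic. Given a state $x$, define

$$
\varphi_x(r,y)=\mathbb P\big(r+\gamma G^P(y)<G^P(x)\big),
$$

where the two returns are drawn independently, even when $y=x$.

**Theorem 4.4.** *Let $d\in(0,1]$ and $V_1\ne V^P$. Suppose that at some state $x$:*

1. *$\mathbb P(G^P(x)\in I)\le\kappa'|I|^d$ for some $\kappa'$ and every interval $I$;*
2. *$\varphi_x(R,X')$ is not almost surely $1/2$ under $P(x)$.*

*Then there are $c,\alpha_0>0$, depending only on $P,\gamma,B,d,\kappa'$ and $V_1$, such that for all $\alpha\le\alpha_0$, $m\ge1/\alpha$ and $n\ge1$, QTD($m$) satisfies*

$$
\mathrm{Err}_n\ge c\big(\min\{n,1/\alpha\}+L^{-4}\,n\,\alpha^{2/(1+d)}\big).
$$

A single family of environments realises every $d\in(0,1]$.

**Corollary 4.5.** *Consider one state that transitions to itself with Bernoulli$(p_t)$ rewards, with predictions initialised at zero. Fix $\gamma\in(0,1/2]$ and put $d=\log2/\log(1/\gamma)$. Optimise QTD over $\alpha\le\alpha_0$ and $m\ge1/\alpha$, for a sufficiently small $\alpha_0=\alpha_0(\gamma)$. For $n\ge2$:*

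1. *when $p_t\equiv1/2$, the optimal error is $\widetilde\Theta(n^{(1+d)/(3+d)})$;*
2. *over sequences with variation at most $\Delta$, the optimal worst-case error is $\widetilde\Theta(n^{(1+d)/(3+d)}\Delta^{2/(3+d)})$.*

For a fair coin and $\gamma=1/4$, the return has a Cantor distribution and the exponent is $3/7$. For $\gamma=1/2$, the return is uniform and the exponent is $1/2$.

## 5 Pseudo-quantile temporal-difference learning

Rowland et al. (2023) introduced pseudo-quantile temporal-difference learning (PQTD) to isolate the effect of learning the full return distribution. It bootstraps from the mean:

$$
\theta_{t+1}(X_t,i)=\theta_t(X_t,i)+\alpha\big(\tau_i-\mathbb 1[R_t+\gamma V_t(X_t')<\theta_t(X_t,i)]\big).
$$

Initialisation and value predictions are as for QTD. The mechanism of Section 4.1 needs gaps in the law of the regression target, and one-step targets can have gaps even when returns do not.

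**Theorem 5.1.** *Let $\alpha\in(0,1]$ and $m\ge3H/\alpha$. Suppose that the variation is at most $\Delta$ and that every $P_t(x)$ is supported on at most $\kappa$ reward and next-state pairs. Then PQTD($m$) satisfies*

$$
\mathrm{Err}_n\le CL^6\Big(\frac{H^6B\,\Delta}{\alpha}+n(\kappa H\alpha)^2\Big).
$$

*In particular, $\alpha=(\Delta/n)^{1/3}$ gives $\mathrm{Err}_n=\widetilde O(n^{1/3}\Delta^{2/3})$.*

**Remark 5.2.** The support condition can be enforced by replacing each reward $R_t$ with a fresh Bernoulli$(R_t)$ draw. This preserves values, at most doubles $\rho$, and gives $\kappa\le2(S+1)$. With this rounding, PQTD attains $\widetilde O(n^{1/3}\Delta^{2/3})$ for all reward distributions on $[0,1]$.

Table 1 shows that the three algorithms are polynomially separated on a single environment.

| Algorithm | Noise contribution per step | $\mathrm{Err}_n$ with tuned constant $\alpha$ |
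|---|---|---|
| TD, with or without clipping | $\Omega(\alpha)$ | $\Omega(n^{1/2})$ |
| QTD | $\widetilde\Theta(\alpha^{4/3})$ | $\widetilde\Theta(n^{3/7})$ |
| PQTD | $\widetilde O(\alpha^2)$ | $\widetilde O(n^{1/3})$ |

*Table 1. The fair-coin environment with $\gamma=1/4$. Learning rates and numbers of quantiles range as in Proposition 4.3, Corollary 4.5 and Theorem 5.1. Any clipping threshold is fixed.*

## 6 Related work

**Analysis of QTD.** Rowland et al. (2024) proved almost-sure convergence with decaying learning rates. The comparison of QTD and PQTD with TD as value estimators is due to Rowland et al. (2023). Cheng et al. (2026a) give finite-sample bounds for synchronous QTD, including a noise level of order $\sqrt\alpha$ for constant learning rates. Cheng et al. (2026b) obtain minimax Wasserstein rates using learning rates that depend on the quantile level. These last two papers assume reward densities and a fixed environment. The improvement proved here arises for singular return laws, which their assumptions exclude.

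**Locally adaptive estimation.** The gap between linear and nonlinear estimators for signals of bounded variation is classical (Mammen and van de Geer, 1997; Donoho and Johnstone, 1998). Baby and Wang (2019) attain $\widetilde O(n^{1/3}\Delta^{2/3})$ for online forecasting of a bounded scalar signal. They use wavelet-based restarts and do not need to know $\Delta$. We do not claim this rate as new. Our contribution is that a standard distributional algorithm attains it while bootstrapping, together with the dimension law that governs its performance.

**Tracking.** Walton (2020) analyses TD under a changing policy. Khodadadian (2026) bounds cumulative value error for drifting Markov reward processes with simulator access. Constant-step quantile tracking is used in conformal prediction, where the objective is coverage (Angelopoulos et al., 2023).

**Proof techniques.** Induction over epochs is standard in asynchronous stochastic approximation (Tsitsiklis, 1994; Even-Dar and Mansour, 2003). Monotonicity of the target distribution function also underlies the QTD analyses above. The view of QTD as a family of binary tests in Remark 4.1 parallels the level-set decomposition of total variation denoising (Chambolle, 2005).

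## 7 Conclusion

We have shown that quantile-based learning has a statistical benefit for value estimation with bounded rewards and no function approximation. When its targets are low-dimensional, a single learning rate lets it average over many time scales at once. The size of the benefit is set by the dimension of the targets, and at dimension zero it gives the minimax tracking rate.

The results have limits. We have not optimised the dependence on the horizon. The tuned learning rate uses $\Delta/n$ and $d$, and the number of quantiles grows as $1/\alpha$. The comparison in a fixed environment is with constant-learning-rate TD; it is under drift that no deterministic schedule can catch up. Finally, our criterion is cumulative error, so the theorems do not directly explain the final-iterate experiments of Rowland et al. (2023). Adapting to unknown $\Delta$, and determining whether the effect survives function approximation, are natural next questions.

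---

# APPENDICES

- Appendix A compares the QTD iterates with the true return distributions.
- Appendix B proves the upper bounds.
- Appendix C proves the lower bounds.

We write $e_t=\|V_t-V^{P_t}\|_\infty$. The indices $J,J'$ are uniform on $\{1,\dots,m\}$ and independent of each other and of everything else. The notation $\mathbb P_J$ means probability over $J$ alone.

## A Comparison with the return distribution

### A.1 Boundedness and noise

The first lemma is elementary; a version appears in Cheng et al. (2026b).

**Lemma A.1.** *For $\alpha\le1$, the iterates and targets of QTD and PQTD lie in $[-\alpha H,(1+\alpha)H]\subseteq[-H,2H]$. In particular, $\|V_t-V^P\|_\infty\le2H$ for every $P$.*

*Proof.* If all iterates lie in the first interval, all targets lie in $[-\alpha H+\alpha,\ (1+\alpha)H-\alpha]$. An iterate above this range decreases, and one below it increases. Every step has size at most $\alpha$. The claim follows by induction. ∎

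For the rest of this appendix, consider QTD with $\alpha\le1-\gamma$ and $m\ge1/\alpha$. Holding $\theta_s$ and $P_s$ fixed, let

$$
g_s(x,i)=\mathbb P_{(R,X')\sim P_s(x),\,J}\big(R+\gamma\theta_s(X',J)<\theta_s(x,i)\big).
$$

Then (3) can be written as

$$
\theta_{s+1}(x,i)=\theta_s(x,i)+\alpha\,\mathbb 1[X_s=x]\big(\tau_i-g_s(x,i)\big)+\alpha\,\xi_s(x,i). \tag{4}
$$

Given $\mathcal F_s$, the noise $\xi_s(x,i)$ has mean zero and lies in an interval of length $\mathbb 1[X_s=x]$.

Fix $t$ and let $I_t=\{\max(1,t-W),\dots,t-1\}$. Let $N_I(x)$ be the number of visits to $x$ during a time interval $I$. Call an index $i$ *good at $x$* if

$$
\Big|\sum_{s\in I}\xi_s(x,i)\Big|\le\sqrt{L\,N_I(x)}\qquad\text{for every interval } I\subseteq I_t. \tag{5}
$$

Define $\mathcal G_t$ to be the event that both of the following hold:

- every $M$ consecutive times in $I_t$ include a visit to every state;
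- at each state, at most $\alpha m$ indices fail to be good.

**Lemma A.2.** $\mathbb P(\mathcal G_t^c)\le W^{-3}\le\alpha^2$.

*Proof.* By (1), a given run of $M=3BL$ times misses a given state with probability at most $2^{-2L}\le e^{-L}$. The first condition therefore fails with probability at most $SWe^{-L}$.

Now fix $x$, $i$, a sign, the left endpoint of $I$, and an integer $1\le k\le W$. By Hoeffding's lemma,

$$
\exp\Big(\pm\lambda\sum_{s\in I}\xi_s(x,i)-\lambda^2N_I(x)/8\Big)
$$

is a supermartingale in the right endpoint of $I$. Take $\lambda=4\sqrt{L/k}$. A violation of (5) with this sign and with $N_I(x)=k$ makes the supermartingale exceed $e^{2L}$. By Ville's inequality, this has probability at most $e^{-2L}$.

Thus each index fails to be good with probability at most $2W^2e^{-2L}$. Markov's inequality, applied to the number of such indices, gives

$$
\mathbb P(\mathcal G_t^c)\le SWe^{-L}+2SW^2e^{-2L}/\alpha .
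$$

Since $W\le12HBL^2/\alpha^2$, this is at most $W^{-3}$ when $C_0$ is large enough. ∎

### A.2 A family of envelopes

The next lemma trades an error $u$ in probability against an error of order $\alpha/u$ in location. It holds for all admissible $u$ at once.

**Lemma A.3.** *Let $1\le N\le N_*$ be an integer with $w=KMN<t$. Let $P$ be $(\varepsilon,b)$-close to each of $P_{t-w},\dots,P_{t-1}$, with $b\le1$. Put*

$$
u_0=K\Big(\varepsilon+\alpha L+\frac4{\alpha N}\Big),\qquad
D(u)=H(b+2\alpha)+\frac{HK\alpha L}{u}.
$$

*On $\mathcal G_t$, for all $u\in[u_0,1]$, $x\in\mathcal X$ and $z\in\mathbb R$,*

$$
\mathbb P_J\big(\theta_t(x,J)\le z+D(u)\big)\ge\mathbb P\big(G^P(x)\le z\big)-3u, \tag{6}
$$

$$
\mathbb P_J\big(\theta_t(x,J)\ge z-D(u)\big)\ge\mathbb P\big(G^P(x)\ge z\big)-3u. \tag{7}
$$

*Proof.* The argument is deterministic on $\mathcal G_t$. Fix $u$ and set $\beta=u/K\le1$. Then

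$$
\beta\ge\varepsilon+2\alpha,\qquad \beta\ge\alpha L,\qquad \alpha\beta N\ge4 .
$$

Let $F_x$ be the distribution function of $G^P(x)$. Define $Q_x(p)=\inf\{z:F_x(z)\ge p\}$ for $p>0$, so that $Q_x(p)=+\infty$ when $p>1$. Set

$$
t_k=t-w+kMN,\qquad D_0=2H,\qquad D_{k+1}=\gamma D_k+b+\alpha L/\beta .
$$

Since $b+\alpha L/\beta\le2$, we have $D_k\le2H$ for all $k$. Since $\gamma^K\le e^{-L}\le\alpha$, we also have $D_K\le D(u)$.

We prove by induction on $k=0,\dots,K$ that

$$
\theta_s(x,i)\le Q_x(\tau_i+2k\beta)+D_k
\quad\text{for all } s\in[t_k,t],\ x\in\mathcal X,\ i \text{ good at } x. \tag{8}
$$

The case $k=0$ follows from Lemma A.1. Suppose (8) holds for $k$.

*Step 1: the predicted distributions.* At least $m(F_y(z)-2k\beta)-1$ indices $j$ satisfy $\tau_j+2k\beta\le F_y(z)$, and hence $Q_y(\tau_j+2k\beta)\le z$. Discard those that are not good, and use $1/m\le\alpha$. For $s\in[t_k,t]$ this gives

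$$
\mathbb P_J\big(\theta_s(y,J)\le z+D_k\big)\ge F_y(z)-2k\beta-2\alpha . \tag{9}
$$

The same inequality holds trivially at $y=\bot$.

*Step 2: the targets.* Let $k<K$ and $s\in[t_k,t)$. Couple $P_s(x)$ with $P(x)$, then apply (9) conditionally on the transition, and finally use the distributional Bellman equation. This gives

$$
\begin{aligned}
\mathbb P_{P_s(x),J}\big(R+\gamma\theta_s(X',J)\le z+b+\gamma D_k\big)
&\ge\mathbb P_{P(x),J}\big(R+\gamma\theta_s(X',J)\le z+\gamma D_k\big)-\varepsilon\\
&\ge\mathbb P_{P(x)}\big(R+\gamma G^P(X')\le z\big)-2k\beta-2\alpha-\varepsilon\\
&\ge F_x(z)-(2k+1)\beta .
\end{aligned}
$$

Fix $i$ good at $x$ and take $z=Q_x(\tau_i+2(k+1)\beta)$. We may assume $z$ is finite, since otherwise there is nothing to prove. With $\bar z=z+b+\gamma D_k$, we obtain

$$
\theta_s(x,i)>\bar z\quad\Longrightarrow\quad g_s(x,i)\ge\tau_i+\beta . \tag{10}
$$

*Step 3: one coordinate.* Consider a time interval in $[t_k,t)$ throughout which the coordinate exceeds $\bar z$, and suppose it contains $N'$ visits to $x$. By (4), (5) and (10), the increments over this interval total at most

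$$
-\alpha\beta N'+\alpha\sqrt{LN'}\le-\frac{\alpha\beta N'}2+\frac{\alpha L}{2\beta}. \tag{11}
$$

Let $s\in[t_{k+1},t]$. There are two cases.

First suppose the coordinate exceeds $\bar z$ throughout $[t_k,s)$. This interval contains at least $N$ visits to $x$. By (8),

$$
\theta_{t_k}(x,i)\le z+D_k\le\bar z+(1-\gamma)D_k\le\bar z+2 .
$$

Since $\alpha\beta N\ge4$, inequality (11) gives $\theta_s(x,i)\le\bar z+\alpha L/(2\beta)$.

Otherwise, let $s'$ be the last time in $[t_k,s)$ at which the coordinate is at most $\bar z$. Then $\theta_{s'+1}(x,i)\le\bar z+\alpha$. Applying (11) from time $s'+1$ gives

$$
\theta_s(x,i)\le\bar z+\alpha+\frac{\alpha L}{2\beta}\le\bar z+\frac{\alpha L}\beta .
$$

In both cases $\theta_s(x,i)\le z+D_{k+1}$, which completes the induction.

Inequality (9) with $k=K$ and $s=t$ now gives (6), because $2K\beta+2\alpha\le3u$.

For (7), repeat the argument with iterates, rewards and returns negated, and with levels $1-\tau_i$. The base case holds because $-\theta_s\le H$ and $-G^P\ge-H$. Ties cause no difficulty: if the target is at least $\underline z$ with probability at least $1-\tau_i+\beta$, then $\theta_s(x,i)<\underline z$ implies $g_s(x,i)\le\tau_i-\beta$. This is the required counterpart of (10). ∎

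## B Proofs of upper bounds

### B.1 Proof of Proposition 4.2

We use the notation of Lemma A.3. If $u_0\le1$, we will show that

$$
\|V_t-V^P\|_\infty\le H(b+2\alpha)+8Hu_0+4HL(2\kappa K\alpha L)^{1/(1+d)}. \tag{12}
$$

If $u_0>1$, this inequality already follows from Lemma A.1. It implies the proposition, since $K\le2HL$ and $H\alpha\le(H\alpha)^{1/(1+d)}$.

Fix $x$. Write $G=G^P(x)$, $Z=\theta_t(x,J)-H(b+2\alpha)$ and $a=K\alpha L$. Define

$$
h(z)=\mathbb P(G\le z)-\mathbb P_J(Z\le z).
$$

Then $\mathbb E_JZ-\mathbb EG=\int h(z)\,dz$. Moreover $\{h>0\}\subseteq[0,2H]$, because $G\ge0$ and $Z\le2H$.

For $u\in[u_0,1]$, let $\ell=Ha/u$. Since $u_0\ge a\ge\alpha$, we have $\ell\in[\alpha,H]$. By (6),

$$
h(z)\le\mathbb P(z-\ell<G\le z)+3u .
$$

So $h(z)>4u$ forces $\mathbb P(z-\ell<G\le z)>u$. We bound the Lebesgue measure of the set of such $z$ in two ways.

- The function $z\mapsto\mathbb P(z-\ell<G\le z)$ integrates to $\ell$, so the measure is at most $\ell/u$.
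- Each such $z$ lies in $\operatorname{supp}G+[0,\ell]$, so the measure is at most $2\kappa\ell(H/\ell)^d$.

A minimum is at most any weighted geometric mean. Using the weights $d/(1+d)$ and $1/(1+d)$, we get

$$
|\{h>4u\}|\le\frac{Ha}u\min\Big\{\frac1u,\ 2\kappa\Big(\frac ua\Big)^d\Big\}\le\frac Hu(2\kappa a)^{1/(1+d)} .
$$

Integrating over levels yields

$$
\int h(z)\,dz\le4\int_0^1|\{h>4u\}|\,du\le8Hu_0+4H(2\kappa a)^{1/(1+d)}\log(1/u_0).
$$

Since $\log(1/u_0)\le L$, this bounds $V_t(x)-V^P(x)$ by the right-hand side of (12).

For the opposite sign, apply the same calculation to $-G$ and $-\theta_t(x,J)-H(b+2\alpha)$, using (7). The set $\{h>0\}$ then lies in $[-H,H]$, which again has length $2H$. ∎

### B.2 Proof of Theorem 3.2

Let $\sigma=HL^3(\kappa H\alpha)^{1/(1+d)}$ and $\Lambda=\sum_{s<n}\rho(P_s,P_{s+1})$. For $0\le j\le j_*=\lfloor\log_2(1/\alpha)\rfloor$, set

$$
N_j=\lceil2^j/\alpha\rceil\le N_*,\qquad w_j=KMN_j\le12HBL^2\,2^j/\alpha .
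$$

Call a time $t\le n$ *$j$-unsettled* if $t\le w_j$ or

$$
\sum_{s=t-w_j}^{t-1}\rho(P_s,P_{s+1})\ge2^{-j}.
$$

Each increment $\rho(P_s,P_{s+1})$ appears in at most $w_j$ of these sums. Hence the number of $j$-unsettled times is at most

$$
w_j+2^jw_j\Lambda\le12HBL^2\,4^j(1+\Lambda)/\alpha . \tag{13}
$$

Suppose $\mathcal G_t$ holds and $t$ is not $j$-unsettled. By the triangle inequality for $\rho$, Proposition 4.2 applies with $P=P_t$, $N=N_j$ and $\varepsilon=b=2^{-j}$. It gives

$$
e_t\le CH^2L\,2^{-j}+C\sigma. \tag{14}
$$

If $t$ is not $j$-unsettled for any $j$, then (14) with $j=j_*$ gives $e_t\le C\sigma$. Otherwise, let $j$ be the smallest index for which $t$ is $j$-unsettled. Use (14) with $j-1$ if $j\ge1$, and use $e_t\le2H$ if $j=0$. In every case, on $\mathcal G_t$,

$$
e_t^2\le C\sigma^2+CH^4L^2\sum_{j=0}^{j_*}4^{-j}\,\mathbb 1[t\text{ is }j\text{-unsettled}] .
$$

Sum over $t$, using (13) and $j_*+1\le L$. Then take expectations, using $\mathbb E[1+\Lambda]\le2\Delta$. The events $\mathcal G_t^c$ contribute at most $4H^2\alpha^2n\le Cn\sigma^2$. Therefore

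$$
\mathrm{Err}_n\le Cn\sigma^2+CH^5BL^5\Delta/\alpha .
$$

This is the first claim, and substituting the stated learning rate gives the second. ∎

### B.3 Proof of Theorem 5.1

*Reduction to QTD.* Let $A(z)=(z+H)/(3H)$ and $\tilde\alpha=\alpha/(3H)$. The iterates $A(\theta_t)$ are exactly those of QTD with discount factor zero, learning rate $\tilde\alpha$, immediate termination, and rewards

$$
\tilde R_t=A\big(R_t+\gamma V_t(X_t')\big).
$$

These rewards lie in $[0,1]$ by Lemma A.1. The corresponding environment $\tilde P_t$ is $\mathcal F_t$-measurable, and $m\ge1/\tilde\alpha$. Proposition 4.2 therefore applies to this process, with horizon $1$. We mark its parameters and events with tildes, and note that $\tilde L\le CL$.

Fix $t$ and put $P=P_t$. Let $\tilde P$ be the immediately terminating environment whose reward at $x$ is $A(R+\gamma V^P(X'))$, with $(R,X')\sim P(x)$. Its returns take at most $\kappa$ values at each state, so they are $(0,\kappa)$-dimensional. By the Bellman equation, its value function is $A(V^P)$.

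*Contraction.* Let $K'=\lceil H\tilde L\rceil\le\tilde W$. Work on the intersection of the events $\tilde{\mathcal G}_s$ over $\max(1,t-K'\tilde W)\le s\le t$. This intersection fails with probability at most $2/\tilde W\le2\tilde\alpha^2$.

Take $N\le\tilde N_*$ and $w=\tilde K\tilde MN$. Suppose that $t>K'w$, and that $P_s$ is $(\varepsilon,\varepsilon)$-close to $P$ for all $s\in[t-K'w,t)$, where $\varepsilon\le1$. For $0\le k\le K'$, define

$$
a_k=\max\big\{\|V_s-V^P\|_\infty:\ t-(K'-k)w\le s\le t\big\}\le2H .
$$

For $s\in[t-(K'-k)w,t)$, the environment $\tilde P_s$ is $(\varepsilon,b)$-close to $\tilde P$, with $b=(\varepsilon+\gamma a_k)/(3H)\le1$. Apply Proposition 4.2 at each time in the range defining $a_{k+1}$, and multiply by $3H$. The coefficient of $b$ in that proposition is exactly $1$ here, so

$$
a_{k+1}\le\gamma a_k+CHL\Big(\varepsilon+\frac1{\tilde\alpha N}\Big)+CL^3\kappa\alpha .
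$$

Iterating $K'$ times and using $\gamma^{K'}\le\tilde\alpha$ gives

$$
e_t\le CH^2L\Big(\varepsilon+\frac1{\tilde\alpha N}\Big)+CHL^3\kappa\alpha .
$$

*Summation.* With $\varepsilon=2^{-j}$ and $N=\lceil2^j/\tilde\alpha\rceil$ for $0\le j\le\lfloor\log_2(1/\tilde\alpha)\rfloor$, this is (14) with $\sigma=HL^3\kappa\alpha$. The windows now have length $K'w\le CH^2BL^3\,2^j/\alpha$. The counting argument of Section B.2 gives

$$
\mathrm{Err}_n\le Cn\sigma^2+CH^6BL^6\Delta/\alpha,
$$

since the failure events contribute at most $8H^2\tilde\alpha^2n\le n\sigma^2$. ∎

## C Proofs of lower bounds

### C.1 Proof of Proposition 3.3

Here $V^{P_t}=p_t$ and $\rho(P_t,P_{t+1})\le|p_{t+1}-p_t|$. It suffices to lower-bound the average error over a random choice of admissible sequence.

*Part 1.* Let $k=\lceil(n/\Delta)^{2/3}\rceil$ and $\varepsilon=1/(8\sqrt k)$. On successive blocks of $k$ times, set $p_t=1/2\pm\varepsilon$ with independent uniform signs. The variation is at most $2\varepsilon n/k\le\Delta$.

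Fix $t$ and condition on the signs of all other blocks. The two possible laws of the data have Kullback–Leibler divergence at most $16k\varepsilon^2=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. Any guess of the current sign is therefore wrong with probability at least $1/4$, so the mean squared error at time $t$ is at least $\varepsilon^2/4$. Summing over $t$ gives $n/(256k)\ge c\,n^{1/3}\Delta^{2/3}$.

*Part 2.* Let $k=\lceil n/\Delta\rceil$ and $h=\lceil\sqrt k\rceil\le k$. Consider two scenarios. In the first, $p_t\equiv1/2$.

In the second, draw $U$ uniformly from $\{0,\dots,k-1\}$, and start a pulse of $h$ consecutive times at each $U+jk$, $j\in\mathbb Z$. Set $p_t=1/2\pm1/6$ on each pulse, with independent uniform signs, and $p_t=1/2$ elsewhere. At most $n/k+2\le3\Delta$ pulses meet $[1,n]$. Each contributes at most $1/3$ to the variation, so the sequence is admissible.

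Fix $t$. If $\sum_sa_{t,s}^2>1/(4h)$, then in the first scenario $V_t$ has variance at least $1/(16h)\ge1/(32\sqrt k)$.

Otherwise, consider the second scenario, in which $t$ lies in a pulse with probability $h/k$. Given such a $U$ and the other signs, the bias $\mathbb EV_t-p_t$ is affine in the sign of this pulse. Its slope is

$$
\frac16\Big(\sum_{1\le s<t,\ s\text{ in the pulse}}a_{t,s}-1\Big).
$$

By the Cauchy–Schwarz inequality, the slope has magnitude at least $1/12$. The mean squared error at time $t$ is thus at least $h/(144k)\ge1/(144\sqrt k)$.

Averaging the two scenarios and summing over $t$ gives at least $n/(288\sqrt k)\ge c\sqrt{n\Delta}$. ∎

### C.2 Proof of Proposition 4.3

From here on, constants may depend on the quantities listed in the statement being proved. We use the following lemma twice.

**Lemma C.1.** *In a fixed environment, let $f$ be bounded, with $f(R,X')$ not almost surely zero under $P(x)$. Put $\zeta_s=\mathbb 1[X_s=x]f(R_s,X_s')$. There is $c_1>0$ such that, for all $t\ge1$ and $k\ge B+1$,*

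$$
\mathbb E\Big(\sum_{s=t}^{t+k-1}\zeta_s\Big)^2\ge c_1^2k .
$$

*Proof.* By (1), the expected number $\nu$ of visits to $x$ in this interval is at least $\frac12\lfloor(k-1)/B\rfloor\ge k/(4B)$. If $\mathbb Ef(R,X')=0$, the sum is a martingale with second moment $\nu\,\mathbb Ef(R,X')^2$. Otherwise, its second moment is at least $(\nu\,\mathbb Ef(R,X'))^2$. ∎

For the update (2), the Lipschitz property gives $|e_{t+1}-e_t|\le C\alpha(1+e_t)$. Since $e_1>0$, the error stays in $[e_1/2,2e_1]$ for all $t\le1+c/\alpha$. Hence

$$
\mathrm{Err}_n\ge c\min\{n,1/\alpha\}. \tag{15}
$$

Next take $f(r,y)=\psi(r+\gamma V^P(y)-V^P(x))$ and $k=B\lceil1/\alpha\rceil+1$, so that $1\le\alpha k\le3B$. The Lipschitz property also gives

$$
|V_{s+1}(x)-V_s(x)-\alpha\zeta_s|\le C\alpha e_s .
$$

Sum over $k$ steps, and apply Lemma C.1 and the Cauchy–Schwarz inequality:

$$
c_1^2\alpha^2k\le3\,\mathbb Ee_t^2+3\,\mathbb Ee_{t+k}^2+C\alpha^2k\sum_{s=t}^{t+k-1}\mathbb Ee_s^2 .
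$$

If $n\ge2k$, summing over $t\le n-k$ yields $c\,\alpha n\le(6+C\alpha^2k^2)\,\mathrm{Err}_n\le C\,\mathrm{Err}_n$. If $n<2k$, then $\alpha n\le6B$, and the same conclusion follows from (15). Combining it with (15) proves the proposition. ∎

### C.3 Proof of Theorem 4.4

QTD changes each value prediction by at most $\alpha$ per step, so (15) holds. For the second term, we show that $V_t(x)$ follows a random walk over a long stretch of time.

Averaging (3) over $i$ gives

$$
V_{s+1}(x)-V_s(x)=\alpha\,\mathbb 1[X_s=x]\big(\tfrac12-\hat\varphi_s(R_s,X_s')\big),
$$

where $\hat\varphi_s(r,y)=\mathbb P_{J,J'}\big(r+\gamma\theta_s(y,J)<\theta_s(x,J')\big)$.

For $s>W$, apply Lemma A.3 at time $s$ with $N=N_*$, $\varepsilon=b=0$ and $u=\alpha^{d/(1+d)}$. This choice is admissible for small $\alpha$, since $u_0\le CL^2\alpha\le\sqrt\alpha\le u$. It gives $D=D(u)\le CL^2\alpha^{1/(1+d)}$.

On $\mathcal G_s$, use (6) and (7) to replace each of the two independent predicted returns by the corresponding true return. Each replacement costs $3u$ in probability and at most $D$ in location. Thus, for all $r$ and $y$,

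$$
\mathbb P\big(r+\gamma G^P(y)<G^P(x)-2D\big)-6u\ \le\ \hat\varphi_s(r,y)\ \le\ \mathbb P\big(r+\gamma G^P(y)<G^P(x)+2D\big)+6u .
$$

Condition on $G^P(y)$ and apply the first hypothesis. On $\mathcal G_s$ this gives

$$
\sup_{r,y}|\hat\varphi_s(r,y)-\varphi_x(r,y)|\le6u+\kappa'(2D)^d\le CL^2u .
$$

The supremum is always at most $1$, and $\mathbb P(\mathcal G_s^c)\le\alpha^2$. Its root mean square is therefore at most $\lambda=C_2L^2u$, for a constant $C_2$.

By the second hypothesis, Lemma C.1 applies with $f=1/2-\varphi_x$. Choose $k=\lfloor(c_1/(2\lambda))^2\rfloor$, which is at least $B+1$ for small $\alpha$. For $t>W$, Minkowski's inequality gives

$$
\big(\mathbb E|V_{t+k}(x)-V_t(x)|^2\big)^{1/2}\ge\alpha\big(c_1\sqrt k-k\lambda\big)\ge\tfrac12c_1\alpha\sqrt k .
$$

Consequently,

$$
\mathbb Ee_t^2+\mathbb Ee_{t+k}^2\ge c\,\alpha^2k\ge c\,L^{-4}\alpha^{2/(1+d)} .
$$

If $n\ge2(W+k)$, summing over $W<t\le n-k$ gives $\mathrm{Err}_n\ge cL^{-4}n\alpha^{2/(1+d)}$.

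If $n<2(W+k)$, then $n\le CL^2/\alpha^2$. Since $\alpha^{2/(1+d)}\le\alpha$, it follows that $L^{-4}n\alpha^{2/(1+d)}\le C\min\{n,1/\alpha\}$. The same bound then follows from (15). Combining it with (15) proves the theorem. ∎

### C.4 Proof of Corollary 4.5

These environments have $(d,2)$-dimensional returns at every resolution. Take $\alpha_0\le1/4$. Theorem 3.2 with $\alpha=\alpha_0(\Delta/n)^{(1+d)/(3+d)}$ gives both upper bounds, using $\Delta=1$ for Part 1.

*Lower bound in Part 1.* We check the hypotheses of Theorem 4.4. The first $k$ rewards place the return in one of $2^k$ intervals of length $H\gamma^k$, each selected with probability $2^{-k}$. These intervals have disjoint interiors, because $\gamma H\le1$.

An interval $I$ with $H\gamma^{k+1}<|I|\le H\gamma^k$ meets at most three of them. Hence

$$
\mathbb P(G^P(x)\in I)\le3\cdot2^{-k}\le6(|I|/H)^d,
$$

and the final bound is trivial when $|I|>H$. This is the first hypothesis. Conditioning on the first reward shows that $\varphi_x(0,x)=3/4$ and $\varphi_x(1,x)=1/4$, which gives the second. Also $V_1=0\ne H/2=V^P$.

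If $\alpha<1/n$, Theorem 4.4 gives $\mathrm{Err}_n\ge cn$. Otherwise $L\le C\log n$, and the claim follows from

$$
1/\alpha+n\alpha^{2/(1+d)}\ge n^{(1+d)/(3+d)}.
$$

*Lower bound in Part 2.* Let $q=\lfloor\min\{\Delta,n/2\}\rfloor$ and $k=\lfloor n/(q+1)\rfloor$. Let $p_t$ alternate between $0$ and $1$ on $q+1$ blocks of length $k$, and stay constant afterwards. The variation is at most $q\le\Delta$.

Suppose a new block starts at time $t$, and let $1\le j\le\min\{k,1/(4\alpha)\}$. Between times $t-j$ and $t+j-1$, the true value changes by $H\ge1$, while the prediction changes by at most $1/2$. The two squared errors therefore sum to at least $1/8$. Each time belongs to at most two such pairs, so this sequence has error at least $c\min\{n,\Delta/\alpha\}$.

The constant sequence $p_t\equiv1/2$ is also admissible. By Theorem 4.4, the worst-case error is therefore at least

$$
c\big(\min\{n,\Delta/\alpha\}+L^{-4}n\alpha^{2/(1+d)}\big).
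$$

If $\alpha<\Delta/n$, this is at least $cn$. Otherwise $L\le C\log n$, and

$$
\Delta/\alpha+n\alpha^{2/(1+d)}\ge n^{(1+d)/(3+d)}\Delta^{2/(3+d)} .
$$

This completes the proof. ∎
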